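\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rmk}{Remark}
\newtheorem{defi}{Definition}
\newtheorem{ass}{Assumption}
\newcommand{\pf}{\emph{Proof: }}
\newcommand{\done}{\hfill$\blacksquare$}
\newcommand{\E}{\mathbb E}
\newcommand{\osc}{\operatorname{osc}}

\begin{document}

\title{Entropic Gradient-Free Mirror Descent under Strong Convexity: Sharp Exponents for Constant and Horizon-Free Diminishing Stepsizes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Distributed randomized gradient-free mirror descent (DRGFMD) has rate $O(\ln T/T)$ on nonsmooth strongly convex problems when the mirror map has a Lipschitz gradient. This paper determines what remains of that rate for the entropy on the simplex in $\mathbb R^n$, $n\ge3$, where the condition fails. If the horizon $T$ is known, a constant stepsize with suffix averaging attains $O(T^{-\theta_n})$ over uniformly connected doubly stochastic networks, where
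$$\theta_n=\frac{2^n-2}{2^{n+1}-5}=\frac6{11},\ \frac{14}{27},\ \frac{30}{59},\ \dots$$
A matching lower bound is proved for all bounded non-increasing stepsizes and all non-decreasing averaging weights. For the Gaussian oracle it needs one further condition, which constant stepsizes satisfy. If the non-increasing stepsizes may not depend on $T$, the best exponent drops to $1/2$, that of merely convex problems, already for $n=3$. The lower bounds are worst-case bounds from the uniform initial point, for a condition number above a threshold depending on $n$. They hold on every such network with exact subgradients, and for a single agent with the Gaussian oracle. Constants depend on $n$.
\end{abstract}

\section{Introduction}

In distributed convex optimization, the agents of a network minimize the average of their private objective functions by exchanging estimates with neighbors (see, e.g., \cite{no}). Mirror descent \cite{ny}, \cite{bt} adapts the local step to the constraint set, and its standard example is the entropy on the probability simplex. Yu, Ho and Yuan \cite{yhy} combine it with the Gaussian two-point oracle of \cite{ns} to obtain the DRGFMD algorithm. Up to a smoothing error, they prove the rate $O(1/\sqrt T)$ for convex objectives and $O(\ln T/T)$ for strongly convex ones. They also suggest that other weighted averages may improve the rates of distributed methods.

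The faster rate is obtained by letting the growth of the objective dominate the Bregman divergence. Nedi\'c and Lee \cite{nl} assume that the divergence is at most a multiple of the squared distance. Assumption 4 of \cite{yhy} ensures this through a Lipschitz gradient of the mirror map. Lu \cite{lu} and Alkousa and Stonyakin \cite{as} assume strong convexity relative to the mirror map instead. The entropy is named in \cite{yhy} as an example and is used on the simplex in its simulations. However, its gradient is Lipschitz only away from the boundary. This leads to a question: how much does the entropic algorithm gain from ordinary strong convexity on the whole simplex?

The closest results are those of Azizian et al. \cite{az1}, \cite{az2}. For Lipschitz operators, they give local last-iterate rates in terms of the Legendre exponent at a fixed solution. They identify the slow approach of entropic methods to a boundary solution, and the logarithmic rate that comes with stepsizes of order $1/t$. Their neighborhoods and constants depend on the solution, whereas the bounds of \cite{yhy} are uniform over a class of nonsmooth functions. Recent lower bounds for the entropy concern relative smoothness \cite{ao} and sensitivity to initialization \cite{vh}. Restarted methods that change the prox-function attain $O(1/T)$ \cite{jn}, but they are different algorithms. For the entropic iteration on the class considered here, we know of no uniform upper bound with exponent above $1/2$, and of no sharp lower bound.

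The contributions of this paper are as follows. Throughout, $n\ge3$ and
\begin{equation}
a=2^n-2,\qquad \theta_n=\frac{a}{2a-1}.
\end{equation}

\textbf{(i)} With a constant stepsize tuned to $T$, small smoothing parameters and suffix averaging, entropic DRGFMD has error $O(T^{-\theta_n})$ (Theorem \ref{upper}).

\textbf{(ii)} This rate is optimal up to a constant factor among bounded non-increasing stepsizes and non-decreasing averaging weights (Theorem \ref{lower}). These weights include the uniform and reciprocal weights of \cite{yhy}. For the Gaussian oracle the stepsizes must also satisfy (\ref{regular}), as constant stepsizes do.

\textbf{(iii)} With such weights, no non-increasing stepsize sequence independent of $T$ achieves an exponent above $1/2$, and $1/2$ is attained (Theorem \ref{anytime}). Thus knowing the horizon is worth a power of $T$.

The lower bounds assume a sufficiently large condition number, and a single agent if the oracle is Gaussian.

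It is known that multiplicative updates recover slowly once a coordinate has become very small (see, e.g., \cite{op}, \cite{cai}). Chains of compounding delays occur in the nonconvex lower bound for softmax policy gradient \cite{li}. Here such a chain is realized by one fixed strongly convex function: while one coordinate recovers, it suppresses the next. A counting argument then shows that no function gives a delay of larger order.

\textbf{Notation:} $\|\cdot\|$ is the Euclidean norm, $[x]_j$ is the $j$th component of $x$, $\mathbf e_j$ is the $j$th basis vector, and $u_+=\max\{u,0\}$. The positive constants $c,C$ may change from line to line. They may depend on $n$, on the parameters in Assumptions \ref{fun} and \ref{net}, and in Section V on the stepsize bound $\rho$. They never depend on $T$ or on the particular objective functions.

\section{Problem Setting}

Let $X=\{x\in\mathbb R^n:[x]_j\ge0,\ \sum_j[x]_j=1\}$. A network of $N$ agents solves
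\begin{equation}
\min_{x\in X}f(x)=\frac1N\sum_{i=1}^Nf_i(x).
\end{equation}

\begin{ass}\label{fun}
Each $f_i:\mathbb R^n\to\mathbb R$ is convex, and $|f_i(x+v)-f_i(x)|\le L(\|v\|+\|v\|^2)$ for all $x\in X$ and $v\in\mathbb R^n$. The function $f$ is $\sigma$-strongly convex on $X$.
\end{ass}

Subgradients at points of $X$ then have norm at most $L$, so $f_i$ is $L$-Lipschitz on $X$. The quadratic term controls queries outside $X$, while allowing strong convexity on all of $\mathbb R^n$. Denote the minimizer by $x^\star$. Then
\begin{equation}\label{growth}
\Delta(x):=f(x)-f(x^\star)\ge\tfrac\sigma2\|x-x^\star\|^2,\qquad x\in X.
\end{equation}
The Bregman divergence of the entropy is $D(z,x)=\sum_j[z]_j\ln([z]_j/[x]_j)$. It is convex in each argument.

\begin{ass}\label{net}
The communication matrices $P^t$ are deterministic and doubly stochastic. Their diagonal entries and their nonzero entries are at least $\zeta>0$. The union of the graphs of any $B$ consecutive matrices is strongly connected.
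\end{ass}

\begin{lem}[\cite{no}; see also {\cite[Lemma 2]{yhy}}]\label{mix}
Under Assumption \ref{net}, there are $\Gamma>0$ and $\gamma\in(0,1)$, depending only on $N,B,\zeta$, such that $|[P^t\cdots P^s]_{ij}-1/N|\le\Gamma\gamma^{t-s}$ for all $t\ge s\ge0$.
\end{lem}

\section{The Algorithm and Preliminary Estimates}

All agents start from $x_i^0=(1/n,\dots,1/n)$. With the entropy, the DRGFMD algorithm reads
\begin{equation}\label{alg}
y_i^t=\sum_{l=1}^N[P^t]_{il}x_l^t,\qquad
[x_i^{t+1}]_j=\frac{[y_i^t]_j\exp(-\alpha_t[g_i^t]_j)}{\sum_{k}[y_i^t]_k\exp(-\alpha_t[g_i^t]_k)}.
\end{equation}
Two oracles are considered. The \emph{Gaussian oracle} of \cite{yhy} is
$$g_i^t=\frac{f_i(y_i^t+\mu_i^t\xi_i^t)-f_i(y_i^t)}{\mu_i^t}\,\xi_i^t,$$
where the $\xi_i^t$ are independent standard Gaussian vectors and $\mu_i^t\in(0,1]$. The \emph{exact oracle} returns a subgradient of $f_i$ at $y_i^t$, selected by a fixed rule that is part of the instance. In this case put $\mu_i^t=0$. Agent $l$ outputs
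\begin{equation}\label{weights}
\widehat x_l^T=\sum_{t=0}^{T-1}w_tx_l^t,\qquad 0\le w_0\le\dots\le w_{T-1},\qquad\sum_tw_t=1.
\end{equation}
This covers the uniform average and the last iterate, as well as the reciprocal weights $w_t\propto1/\alpha_t$ for non-increasing stepsizes. It also covers the \emph{suffix average} \cite{rss}, which is uniform on $\lceil T/2\rceil\le t<T$. Stepsizes, smoothing parameters and weights are deterministic.

\begin{defi}
For a given network, oracle and choice of these parameters, $\mathcal E_T$ is the supremum of $\max_l\E[\Delta(\widehat x_l^T)]$ over all instances satisfying Assumption \ref{fun}.
\end{defi}

Let $F_t$ be the history before the oracle calls of step $t$, and set
$$\bar g_i^t=\E[g_i^t|F_t],\qquad \nu_t=\frac1N\sum_i(g_i^t-\bar g_i^t),\qquad G_t=1+\max_i\|g_i^t\|.$$

\begin{lem}\label{oracle}
Under Assumption \ref{fun}, for either oracle and every $q\ge1$, $\E[G_t^q|F_t]\le C_q$. Moreover,
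$$\langle\bar g_i^t,y_i^t-z\rangle\ge f_i(y_i^t)-f_i(z)-C\mu_i^t,\qquad z\in X.$$
\end{lem}

\pf The exact case is immediate. In the Gaussian case $\|g_i^t\|\le L(\|\xi_i^t\|^2+\|\xi_i^t\|^3)$, which gives the moments. Let $\mu=\mu_i^t$ and $f_{i,\mu}(x)=\E f_i(x+\mu\xi)$. Gaussian integration by parts gives, as in \cite{ns},
\begin{equation}\label{smooth}
\bar g_i^t=\nabla f_{i,\mu}(y_i^t)=\E_\xi\nabla f_i(y_i^t+\mu\xi).
\end{equation}
The function $f_{i,\mu}$ is convex, and $0\le f_{i,\mu}-f_i\le2nL\mu$ on $X$. The claim follows. \done

Next define
$$\bar x^t=\frac1N\sum_ix_i^t,\quad r_t=\max_i\|x_i^t-\bar x^t\|,\quad \Delta_t=\Delta(\bar x^t),\quad D_t(z)=\frac1N\sum_iD(z,x_i^t).$$
The following lemma is a pathwise form of the estimates in \cite[Section III]{yhy}.

\begin{lem}\label{basic}
Let Assumptions \ref{fun} and \ref{net} hold, and let $\mu_i^t\le\alpha_t$. Then for all $t$ and all $z\in X$,
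\begin{align}
r_t&\le C\sum_{s<t}\gamma^{t-1-s}\alpha_sG_s,\label{cons}\\
D_{t+1}(z)+\alpha_t\Delta_t&\le D_t(z)+\alpha_t\Delta(z)-\alpha_t\langle\nu_t,\bar x^t-z\rangle+C\alpha_t(\alpha_tG_t^2+G_tr_t).\label{step}
\end{align}
\end{lem}

\pf The entropy is $1$-strongly convex on $X$. Hence the standard estimates for a mirror step \cite{bt} give $\|x_i^{t+1}-y_i^t\|\le\alpha_tG_t$ and
$$D(z,x_i^{t+1})\le D(z,y_i^t)-\alpha_t\langle g_i^t,y_i^t-z\rangle+\tfrac12\alpha_t^2G_t^2.$$
Since the initial points agree,
$$x_i^t-\bar x^t=\sum_{s<t}\sum_l\Big([P^{t-1}\cdots P^{s+1}]_{il}-\frac1N\Big)(x_l^{s+1}-y_l^s),$$
where an empty product is the identity. Lemma \ref{mix} yields (\ref{cons}). Next, $\|y_i^t-\bar x^t\|\le r_t$, so Lemma \ref{oracle} gives
$$\langle g_i^t,y_i^t-z\rangle\ge f_i(\bar x^t)-f_i(z)+\langle g_i^t-\bar g_i^t,\bar x^t-z\rangle-C(\alpha_t+G_tr_t).$$
Convexity and double stochasticity give $\frac1N\sum_iD(z,y_i^t)\le D_t(z)$. Averaging over $i$ proves (\ref{step}). \done

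\section{The Convergence Rate with a Constant Stepsize}

In this section Assumptions \ref{fun} and \ref{net} hold, the oracle is of either type, and
\begin{equation}\label{tune}
\alpha_t\equiv\alpha=T^{-\theta_n},\qquad\mu_i^t\le\alpha,\qquad\delta:=\alpha^2T=\alpha^{1/a}.
\end{equation}

\subsection{Estimates along a sample path}

\begin{lem}\label{path}
For large $T$ there are a number $R\in[\delta,C\delta]$ and an event $\Omega$ of probability at least $1-C\alpha$ on which, for all $0\le t\le t'\le T$, all $i,j$ and all $z\in X$,
\begin{gather}
r_t\le\sqrt\alpha\le\delta^3,\qquad[x_i^t]_j\ge e^{-C(1+\alpha t)},\label{floor}\\
D_{t'}(z)+\frac\alpha2\sum_{s=t}^{t'-1}\Delta_s\le D_t(z)+\alpha(t'-t)\Delta(z)+2\|z-x^\star\|+R.\label{energy}
\end{gather}
\end{lem}

\pf By the Burkholder and Doob inequalities \cite{hh}, martingale differences $d_s$ with uniformly bounded moments of order $2a$ satisfy
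$$\E\max_{t\le T}\Big\|\alpha\sum_{s<t}d_s\Big\|^{2a}\le C(\alpha^2T)^a=C\alpha.$$
Apply this to $\nu_s$ and to $G_s^2-\E[G_s^2|F_s]$. Also, the moment of order $24$ gives $\mathbb P(\max_{s<T}G_s>\alpha^{-1/8})\le CT\alpha^3\le C\alpha$. Hence, with probability at least $1-C\alpha$, for all $t\le T$,
\begin{equation}\label{good}
\Big\|\alpha\sum_{s<t}\nu_s\Big\|\le1,\qquad\alpha\sum_{s<t}G_s^2\le1+C\alpha t,\qquad\max_{s<T}G_s\le\alpha^{-1/8}.
\end{equation}
Then (\ref{cons}) gives $r_t\le C\alpha^{7/8}\le\sqrt\alpha$, and $\sqrt\alpha\le\delta^3$ because $a\ge6$. By (\ref{alg}), step $s$ multiplies $\min_i[x_i^s]_j$ by at least $e^{-2\alpha G_s}$. This proves (\ref{floor}).

Now put $d_s=-\sqrt\alpha\langle\nu_s,\bar x^s-x^\star\rangle$ and $v_s=d_s^2+\E[d_s^2|F_s]$. The inequality $e^{u-u^2/2}\le1+u+u^2/2$ holds for all real $u$. It gives $\E[e^{d_s-v_s/2}|F_s]\le1$, as in \cite{bertou}. By Markov's inequality and a union bound, with probability at least $1-1/T\ge1-\alpha$,
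$$\sum_{s=t}^{t'-1}d_s\le\frac12\sum_{s=t}^{t'-1}v_s+3\ln T\qquad\text{for all }t<t'\le T.$$
Let $\Omega$ be the event that this and (\ref{good}) hold. On $\Omega$, (\ref{growth}) gives $v_s\le C\alpha G_s^2\Delta_s\le C\alpha^{3/4}\Delta_s$. Multiplying by $\sqrt\alpha$ shows that, for large $T$,
$$-\alpha\sum_{s=t}^{t'-1}\langle\nu_s,\bar x^s-x^\star\rangle\le\frac\alpha2\sum_{s=t}^{t'-1}\Delta_s+\delta.$$
By (\ref{good}), replacing $x^\star$ by $z$ on the left costs at most $2\|z-x^\star\|$. Finally, (\ref{cons}) and $2G_sG_t\le G_s^2+G_t^2$ show that the last terms of (\ref{step}) sum to at most $C\alpha^2\sum_{s<T}G_s^2\le C\delta$. Summing (\ref{step}) proves (\ref{energy}). \done

\subsection{Decay of the divergence and the convergence theorem}

A point near $x^\star$ can have a large divergence from $x^\star$ if one of its coordinates is exponentially small. The next lemma bounds the range of accuracies over which each coordinate can cause this.

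\begin{lem}\label{levels}
For large $T$, on $\Omega$ there is a time $t\le T/2$ with $D_t(x^\star)\le C\delta$.
\end{lem}

\pf \emph{Step 1: levels.} Write $p_j=[x^\star]_j$, and fix $j^*$ with $p_{j^*}\ge1/n$. For $\ell\ge0$ let $\eta_\ell=2^{-\ell}$. Let $t_\ell$ be the first $t<T$ with $\Delta_t\le\eta_\ell$, or $T$ if there is none. Put $K_\ell=D_{t_\ell}(x^\star)$ and define
\begin{equation}\label{Phi}
\Phi_0=\ln n+R,\qquad\Phi_\ell=\max\big\{\min(\Phi_{\ell-1},K_\ell),\ 2^{-2/3}\Phi_{\ell-1},\ R\big\},\qquad\Psi_\ell=\Phi_\ell/\eta_\ell.
\end{equation}
The sequence $\Phi_\ell$ is non-increasing, while $\Psi_0\ge1$ and $\Psi_\ell\ge2^{1/3}\Psi_{\ell-1}$. Since $D_0(x^\star)\le\ln n$, (\ref{energy}) gives $K_0\le\Phi_0$ and $\alpha t_0\le2\Phi_0$. By induction, for every $\ell$ there is $k\le\ell$ with $K_k\le\Phi_\ell$. Applying (\ref{energy}) with $z=x^\star$ from time $t_k$ yields
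$$K_\ell\le2\Phi_\ell,\qquad\tfrac12\alpha\eta_{\ell+1}(t_{\ell+1}-t_\ell)\le2\Phi_\ell.$$
Summing a geometric series gives
\begin{equation}\label{time}
1+\alpha t_\ell\le1+\alpha t_{\ell+1}\le C\Psi_\ell.
\end{equation}
The main claim is
\begin{equation}\label{claim}
\Phi_m\le C\eta_m^{1/a}\qquad\text{whenever }\eta_m\ge\alpha\text{ and }t_m<T.
\end{equation}
Fix such an $m$. The claim is clear if $\Phi_m=R$, so assume $\Phi_m>R$. For $\ell\le m$ set $V_\ell=\|\bar x^{t_\ell}-x^\star\|+r_{t_\ell}$. By (\ref{growth}) and (\ref{floor}), $V_\ell\le C\sqrt{\eta_\ell}$.

Call $\ell$ a \emph{source} if $\Phi_\ell\le4\sqrt nV_\ell$. Let $\ell_0$ be the last source in $[0,m]$, or $0$ if there is none. In both cases
\begin{equation}\label{source}
\Phi_{\ell_0}\le C\sqrt{\eta_{\ell_0}}.
\end{equation}

\emph{Step 2: one coordinate can only fall slowly.} We show that there is $j_0\ne j^*$ such that, with $\lambda_{j_0}=1/\Psi_{\ell_0}$ and $\lambda_j=1$ for $j\ne j_0$,
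\begin{equation}\label{speed}
p_j\le[x_i^{t_\ell}]_j\exp(C\lambda_j\Psi_\ell)\qquad\text{for all }i,j\text{ and }\ell_0\le\ell\le m.
\end{equation}
With every $\lambda_j$ replaced by $1$, this follows from (\ref{floor}) and (\ref{time}). If there is no source, then $\Psi_{\ell_0}\le C$ and any $j_0\ne j^*$ works.

Suppose that $\ell_0$ is a source, and write $t=t_{\ell_0}$ and $V=V_{\ell_0}$. Then $\delta\le\Phi_{\ell_0}\le4\sqrt nV\le C\sqrt{\eta_{\ell_0}}$. By (\ref{floor}), $r_t\le C\delta^2V$ and $r_t\le C\eta_{\ell_0}$.

The coordinatewise minimum of $x_1^t,\dots,x_N^t$ has total mass at least $1-nr_t$. Its normalization $z'\in X$ therefore satisfies $\|z'-\bar x^t\|\le Cr_t$ and $D_t(z')\le-\ln(1-nr_t)\le Cr_t$. For $z=(z'+x^\star)/2$, convexity gives
$$D_t(z)\le\tfrac12(K_{\ell_0}+Cr_t)\le CV,\qquad\Delta(z)\le C\eta_{\ell_0},\qquad\|z-x^\star\|\le CV.$$
By (\ref{energy}) and (\ref{time}), $D_{t_\ell}(z)\le C(V+\eta_{\ell_0}\Psi_\ell)$ for $\ell\ge\ell_0$.

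For large $T$, $\|z'-x^\star\|\ge V/2$. The components of $z'-x^\star$ sum to zero, so one is at least $V/(4n)$ and another is at most $-V/(4n)$. Choose $j_0\ne j^*$ among these two indices. Then $[z]_{j_0}\ge\max\{V/(8n),\,p_{j_0}/2\}$.

The divergence $D(z,x)$ is the sum of the nonnegative terms $[z]_j\ln([z]_j/[x]_j)-[z]_j+[x]_j$. Keeping only the term $j_0$ gives
$$\ln\frac{[z]_{j_0}}{[x_i^{t_\ell}]_{j_0}}\le1+\frac{ND_{t_\ell}(z)}{[z]_{j_0}}\le C\Big(1+\frac{\eta_{\ell_0}\Psi_\ell}{V}\Big)\le C\frac{\Psi_\ell}{\Psi_{\ell_0}}.$$
This proves (\ref{speed}).

\emph{Step 3: contraction.} Let $\ell_0<\ell\le m$ and $x=x_i^{t_\ell}$, so that $\|x-x^\star\|\le V_\ell$. If $p_j>2V_\ell$, then $[x]_j\ge p_j/2$ and $p_j\ln(p_j/[x]_j)\le2|p_j-[x]_j|$. These indices contribute at most $2\sqrt nV_\ell$ to $D(x^\star,x)$, which is less than $\Phi_\ell/2$ because $\ell$ is not a source. For the other indices use (\ref{speed}). For some constant $C_1$,
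$$K_\ell<\frac{\Phi_\ell}2+C_1\frac{\Phi_\ell}{\eta_\ell}\sum_{j:\,p_j\le C_1\sqrt{\eta_\ell}}\lambda_jp_j.$$
Say that $j$ \emph{covers} $\ell$ if
\begin{equation}\label{cover}
\frac{\eta_\ell}{2nC_1\lambda_j}\le p_j\le C_1\sqrt{\eta_\ell}.
\end{equation}
If no index covers $\ell$, then $K_\ell<\Phi_\ell$. Since also $R<\Phi_\ell$, (\ref{Phi}) forces $\Phi_\ell=2^{-2/3}\Phi_{\ell-1}$. Let $U$ be the number of uncovered levels in $(\ell_0,m]$, and write $\Phi_{\ell_0}=2^{-v}$. Then
\begin{equation}\label{contract}
\Phi_m\le2^{-v-2U/3}.
\end{equation}

\emph{Step 4: counting.} Put $\Lambda_j=\log_2(1/\lambda_j)$. This vanishes except that $\Lambda_{j_0}=\Lambda:=\ell_0-v\ge0$. By (\ref{source}) and (\ref{cover}), there is a constant $C_0>0$ with two properties:
\begin{itemize}
\item $\ell_0\le2v+C_0$, or equivalently $2\Lambda\le\ell_0+C_0$;
\item if $j$ covers both $\ell+1$ and $\ell'$, then $\ell'\le2\ell-2\Lambda_j+C_0$.
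\end{itemize}
Call a level \emph{free} if no index other than $j^*$ covers it. Since $j^*$ covers only levels $\ell\le C$, at most $U+C$ levels in $(\ell_0,m]$ are free.

Walk from $\ell_0$ to $m$ as follows. At $\ell<m$, move to $\ell+1$ if that level is free. Otherwise choose $j\ne j^*$ covering $\ell+1$, and jump to the last level up to $m$ that $j$ covers. No index is used twice, so there are at most $n-1$ jumps. Set
$$h(\ell)=\ell+C_0+\#\{\text{free levels in }(\ell,m]\}.$$
A move to a free level leaves $h$ unchanged. A jump using $j$ changes $h$ to at most $2h-2\Lambda_j$. If $j_0$ is used, this gives $h(m)\le2^{n-1}h(\ell_0)-2\Lambda$. If it is not used, then $h(m)\le2^{n-2}h(\ell_0)$, and the same bound follows from $2\Lambda\le h(\ell_0)$. Therefore
\begin{align*}
m&\le(2^{n-1}-2)\ell_0+2v+2^{n-1}U+C\\
&\le(2^n-2)v+2^{n-1}U+C\ \le\ a(v+2U/3)+C.
\end{align*}
The last step uses $2^{n-1}\le2a/3$ for $n\ge3$. With (\ref{contract}), this proves (\ref{claim}).

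\emph{Step 5: conclusion.} Let $A\ge1$ be a constant, and let $m$ be the largest level with $\eta_m\ge A\alpha$. Since $\alpha T\to\infty$, we have $t_0\le T/2$ for large $T$. If $\ell<m$ and $t_\ell\le T/2$, then (\ref{time}), (\ref{claim}) and (\ref{tune}) give
$$\alpha t_{\ell+1}\le C(A\alpha)^{1/a-1}=CA^{1/a-1}\alpha T,$$
with $C$ independent of $A$. Fix $A$ so that $CA^{1/a-1}\le1/2$. By induction $t_m\le T/2$, and hence $\Phi_m\le C\delta$. Some $k\le m$ has $K_k\le\Phi_m$, and $t=t_k$ is the required time. \done

\begin{thm}\label{upper}
Let $n\ge3$, and let Assumptions \ref{fun} and \ref{net} hold. Run (\ref{alg}) with either oracle, $\alpha_t\equiv T^{-\theta_n}$, $\mu_i^t\le T^{-\theta_n}$ and the suffix average. Then for all $T\ge2$,
$$\mathcal E_T\le C\,T^{-\theta_n}.$$
\end{thm}

\pf Since $\Delta\le\sqrt2L$ on $X$, it suffices to consider large $T$. On $\Omega$, Lemma \ref{levels} and (\ref{energy}) give
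$$\alpha\sum_{t=\lceil T/2\rceil}^{T-1}\Delta_t\le C\delta=C\alpha^2T.$$
Thus $\sum_tw_t\Delta_t\le C\alpha$ on $\Omega$. The complement of $\Omega$ contributes at most $C\alpha$ to the expectation. Finally, $\Delta(\widehat x_l^T)\le\sum_tw_t(\Delta_t+Lr_t)$, and $\E r_t\le C\alpha$ by (\ref{cons}). \done

\begin{rmk}
Strong convexity was used only through (\ref{growth}). Theorem \ref{upper} therefore also holds for convex objectives with quadratic growth around a unique minimizer.
\end{rmk}

\section{Lower Bounds for Monotone Stepsizes and Weighted Averaging}

The functions built below are $\frac1{n+1}$-strongly convex on $\mathbb R^n$. Each is a quadratic plus a piecewise linear function with bounded coefficients. Hence each satisfies the growth bound of Assumption \ref{fun} with a constant $L_n$ depending only on $n$.

\begin{ass}\label{low}
We have $n\ge3$ and $L/\sigma\ge(n+1)L_n$. The stepsizes satisfy $\rho\ge\alpha_0\ge\alpha_1\ge\dots>0$ for a constant $\rho\ge1$, and the weights satisfy (\ref{weights}). Either the oracle is exact and the network is any network satisfying Assumption \ref{net}, or the oracle is Gaussian and $N=1$, with any smoothing parameters in $(0,1]$.
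\end{ass}

Scaling the objective has the same effect on the iterates as scaling the stepsizes. After a change of constants, we may therefore take $\sigma=1/(n+1)$. All agents receive the same function, so there is one trajectory $x^t$ and the agent index is dropped. Write
$$S_t=\sum_{s<t}\alpha_s,\qquad S=S_T,\qquad Q=\begin{cases}\sum_{s<T}\alpha_s^2&\text{for the Gaussian oracle},\\0&\text{for the exact oracle}.\end{cases}$$
By Doob's inequality there is $M=C\sqrt Q$ such that, with probability at least $3/4$,
\begin{equation}\label{noise}
\max_{t\le T}\Big\|\sum_{s<t}\alpha_s\nu_s\Big\|\le M/2.
\end{equation}

The objectives contain terms $h_+$ with $h$ convex. The \emph{activity} of $h$ at time $t$ is $\chi^t=\mathbb P_\xi(h(x^t+\mu^t\xi)>0)$. For the exact oracle this is the indicator of $h(x^t)>0$, and the zero subgradient of $h_+$ is selected where $h\le0$. Since $h(x+v)+h(x-v)\ge2h(x)$, for both oracles
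\begin{equation}\label{active}
h(x^t)>0\quad\Longrightarrow\quad\chi^t\ge1/2.
\end{equation}

The next lemma shows that averaging cannot repair a coordinate that is held below its optimal value.

\begin{lem}\label{avg}
Let Assumption \ref{low} hold. Let $\varepsilon\in(0,1)$ and $H\ge0$ satisfy $\varepsilon S\ge8(H+\rho+\ln(4/\varepsilon))$. If $z_t\in(0,1]$ and
\begin{equation}\label{held}
\ln z_t\le H-\sum_{s<t}\alpha_sz_s-2\varepsilon S_t\qquad(0\le t<T),
\end{equation}
then $\sum_tw_tz_t\le\varepsilon/2$.
\end{lem}

\pf Let $t^*$ be the last $t<T$ with $z_t>\varepsilon/4$. If there is none, the claim is clear. By (\ref{held}), $S_{t^*}\le S/2$ and
$$\sum_{t\le t^*}\alpha_tz_t\le H+\ln(4/\varepsilon)+\rho\le\varepsilon S/8.$$
For $t\le t^*$, monotonicity gives $(T-t)\alpha_t\ge S-S_t\ge S/2$ and $(T-t)w_t\le1$. Hence $w_t\le2\alpha_t/S$, and the times up to $t^*$ contribute at most $\varepsilon/4$. The later times also contribute at most $\varepsilon/4$. \done

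\subsection{A chain of slowly recovering coordinates}

\begin{lem}\label{chain}
Let Assumption \ref{low} hold and $Q\le\bar Q$. Then, with $c$ depending also on $\bar Q$,
$$\mathcal E_T\ge c\,(1+S)^{-a/(a-1)}.$$
\end{lem}

\pf Work on the event (\ref{noise}), where now $M\le C$. Let $k=n-1$ and $u_j^t=\ln([x^t]_j/[x^t]_n)$ for $j\le k$. For $p\in X$ let
$$q_p(x)=\frac12\sum_{j\le k}([x]_j-[p]_j)^2+\frac12\Big(\sum_{j\le n}[x]_j-1\Big)^2.$$
By the Cauchy--Schwarz inequality, $q_p$ is $\frac1{n+1}$-strongly convex.

If $S$ is bounded by a constant, take $f=q_{\mathbf e_n}$. Then $|u_j^t|\le S+M$, so all coordinates of all iterates are at least $c$, and $\Delta(\widehat x^T)\ge c$. It remains to treat large $S$.

\emph{The instance.} For a small $\delta>0$, to be chosen, put
$$\varepsilon_j=\delta^{2^j},\ \ \lambda_j=1\quad(1\le j<k),\qquad\varepsilon_k=\delta^{2^k-1},\ \ \lambda_k=\delta.$$
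Thus $\lambda_j\varepsilon_j=\varepsilon_{j-1}^2$ for $2\le j\le k$, and $\varepsilon_k^2=\delta^a$. Let $p=(\varepsilon_1,\dots,\varepsilon_k,1-\sum_j\varepsilon_j)$ and
\begin{align*}
h_1(x)&=([x]_1-\varepsilon_1)+\delta([x]_k-\varepsilon_k),\\
h_j(x)&=\lambda_j([x]_j-\varepsilon_j)-2\varepsilon_{j-1}([x]_{j-1}-\varepsilon_{j-1}),\qquad2\le j\le k,\\
f&=q_p+\textstyle\sum_{j\le k}(h_j)_+.
\end{align*}
Then $x^\star=p$ and $\Delta(x)\ge\frac12([x]_k-\varepsilon_k)^2$. At points with positive coordinates,
\begin{equation}\label{switch}
[x]_k\ge2\delta\ \Rightarrow\ h_1(x)>0,\qquad[x]_{j-1}\le\varepsilon_{j-1}/2\ \Rightarrow\ h_j(x)>0.
\end{equation}
Let $\chi_j^t$ be the activity of $h_j$. By (\ref{smooth}), or by the selection rule, $\bar g^t=\nabla q_p(x^t)+\sum_j\chi_j^t\nabla h_j$. Hence $[\bar g^t]_n=0$ and
$$[\bar g^t]_j\ge[x^t]_j-3\varepsilon_j+\lambda_j\chi_j^t\quad(j\le k),\qquad[\bar g^t]_k\le[x^t]_k+2\delta.$$
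By (\ref{alg}) and (\ref{noise}), $u_j^t$ is within $M$ of $-\sum_{s<t}\alpha_s[\bar g^s]_j$. Therefore
\begin{equation}\label{drift}
\ln[x^t]_j\le u_j^t\le M-\sum_{s<t}\alpha_s[x^s]_j+3\varepsilon_jS_t-\lambda_j\sum_{s<t}\alpha_s\chi_j^s.
\end{equation}
We prove by induction on $j\le k$ that there are constants $c_j,C_j$ such that, for small $\delta$ and $t<T$,
\begin{equation}\label{window}
h_j(x^t)>0\qquad\text{whenever}\qquad C_j\ln(1/\delta)\le S_t\le s_j:=\frac{c_j\delta}{\lambda_j\varepsilon_j}.
\end{equation}

\emph{The first link.} If $S_t\le1/\delta$, then (\ref{drift}) gives $u_j^t\le M+1$ for all $j$, so $[x^t]_n\ge c$. Put $v_t=\sum_{s<t}\alpha_s[\bar g^s]_k$. In this range of $t$,
$$ce^{-v_t}\le[x^t]_k\le e^Me^{-v_t}.$$
As long as $[x^t]_k\ge2\delta$, we have $v_{t+1}\le v_t+2\alpha_t[x^t]_k$, and so
$$e^{v_{t+1}}\le e^{v_t}\big(1+2e^{2\rho}\alpha_t[x^t]_k\big)\le e^{v_t}+C\alpha_t.$$
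Induction on $t$ now gives $[x^t]_k\ge c/(1+CS_t)\ge2\delta$ whenever $S_t\le c_1/\delta$, provided $c_1$ and $\delta$ are small. By (\ref{switch}), (\ref{window}) holds for $j=1$.

\emph{The next link.} Assume (\ref{window}) for $j$. By (\ref{active}) and $\alpha_s\le\rho$,
$$\sum_{s<t}\alpha_s\chi_j^s\ge\tfrac12\big(\min\{S_t,s_j\}-C_j\ln(1/\delta)-\rho\big).$$
Set $c_{j+1}=c_j/12$. For small $\delta$ we have $12\varepsilon_j\le\lambda_j$. Consequently,
\begin{equation}\label{range}
3\varepsilon_jS_t\le\tfrac14\lambda_j\min\{S_t,s_j\}\qquad\text{whenever }S_t\le c_{j+1}\delta/\varepsilon_j^2.
\end{equation}
In this range, (\ref{drift}) becomes
\begin{equation}\label{down}
\ln[x^t]_j\le C\ln(1/\delta)-\sum_{s<t}\alpha_s[x^s]_j-\tfrac14\lambda_j\min\{S_t,s_j\}.
\end{equation}
If $j<k$, then $\lambda_j=1$ and $s_j\ge c_j/\delta$. For a large constant $C_{j+1}$ and small $\delta$, (\ref{down}) gives $[x^t]_j\le\varepsilon_j/2$ whenever
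$$C_{j+1}\ln(1/\delta)\le S_t\le c_{j+1}\delta/\varepsilon_j^2=s_{j+1}.$$
By (\ref{switch}), this proves (\ref{window}) for $j+1$.

\emph{The last link.} Choose $\delta$ so that $S=c_{k+1}\delta/\varepsilon_k^2=c_{k+1}\delta^{1-a}$. It is small when $S$ is large. Then (\ref{range}) and (\ref{down}) hold for $j=k$ and all $t<T$. They imply (\ref{held}) with $z_t=[x^t]_k$, $\varepsilon=\varepsilon_k$ and $H=C\ln(1/\delta)$. Moreover, $\varepsilon_kS=c_{k+1}\delta^{1-a/2}\ge c_{k+1}\delta^{-2}$, so Lemma \ref{avg} applies. With probability at least $3/4$,
$$\Delta(\widehat x^T)\ge\varepsilon_k^2/8=c\,S^{-a/(a-1)}.$$
The lemma follows. \done

\begin{rmk}
The first link uses the decay of order $1/S_t$ described in \cite[Example 3.2]{az2}. Coordinate $k$ both starts and ends the chain, but at the end it is pushed down only at speed $\delta$. Step 2 of Lemma \ref{levels} is the matching speed limit. It accounts for the term $-2$ in $a=2^n-2$.
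\end{rmk}

\subsection{An oscillation that suppresses a coordinate}

The second instance penalizes large stepsizes, even if they are used only before some time $\tau$.

\begin{lem}\label{pump}
Under Assumption \ref{low} there are constants $c_*,C_*>0$ with the following property. If $1\le\tau\le T$ and $\varepsilon>0$ satisfy
\begin{equation}\label{conditions}
\varepsilon\le c_*\frac{S_\tau}S,\qquad\varepsilon^2\le c_*\frac{\alpha_{\tau-1}S_\tau}S,\qquad\varepsilon S\ge C_*\big(\sqrt Q+\ln(1/\varepsilon)\big),
\end{equation}
then $\mathcal E_T\ge\varepsilon^2/16$.
\end{lem}

\pf Put $b=200\varepsilon S/S_\tau$ and $\beta=\alpha_{\tau-1}/(20\rho)$. For small $c_*$, (\ref{conditions}) gives $\varepsilon<1/2$, $b\le1$ and $b\varepsilon\le\beta/(4n)$. Define the seminorm $\osc(x)=\max_{j\ge2}[x]_j-\min_{j\ge2}[x]_j$, and let
\begin{gather*}
p=\Big(\varepsilon,\frac{1-\varepsilon}{n-1},\dots,\frac{1-\varepsilon}{n-1}\Big),\qquad h(x)=b([x]_1-\varepsilon)+\osc(x),\\
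f(x)=\tfrac12\|x-p\|^2+\osc(x)+h(x)_+.
\end{gather*}
Then $x^\star=p$ and $\Delta(x)\ge\frac12([x]_1-\varepsilon)^2$.

As the subgradient of $\osc$, select $\mathbf e_{j_+}-\mathbf e_{j_-}$, where $j_+\ne j_-$ attain the maximum and the minimum. The resulting subgradient $g$ of $f$ satisfies $[g]_{j_+}-[g]_{j_-}\ge2$, and in particular $\|g\|\ge1$.

Let $I_t$ be the indicator of $\osc(g^t)\ge1/10$. For the exact oracle, $I_t=1$. For the Gaussian oracle, convexity shows that the difference quotient is at least $\langle g,\xi^t\rangle$. This is at least $1$ with conditional probability above $0.15$. Also, $\mathbb P(|[\xi^t]_2-[\xi^t]_3|<1/10)<0.06$. Hence $\E[I_t|F_t]\ge1/12$.

Let $W_t=\osc(\ln x^t)$, with the logarithm taken componentwise. By (\ref{alg}), $W_t+W_{t+1}\ge\alpha_t\osc(g^t)$. Thus $t<\tau$ and $I_t=1$ imply $\max\{W_t,W_{t+1}\}\ge\beta$.

Next, $W_t\ge\beta$ implies $h(x^t)>0$. This is clear if $[x^t]_1>1/2$. Otherwise
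$$\osc(x^t)\ge\frac{1-e^{-\beta}}{2n}\ge\frac\beta{4n}\ge b\varepsilon.$$
By (\ref{active}), the activity of $h$ therefore satisfies $\chi^t+\chi^{t+1}\ge I_t/2$ for $t\le\tau-2$. With $t'=\min\{t,\tau\}$, monotonicity of the stepsizes gives
$$\sum_{s<t}\alpha_s\chi^s\ge\frac12\sum_{s\le t'-2}\alpha_{s+1}(\chi^s+\chi^{s+1})\ge\frac14\sum_{s\le t'-2}\alpha_{s+1}I_s\ge\frac{S_{t'}-\rho}{48}-C\sqrt Q.$$
The last inequality holds for all $t\le T$ with probability at least $3/4$, by Doob's inequality for $\sum_s\alpha_{s+1}(I_s-\E[I_s|F_s])$. Intersect this event with (\ref{noise}). The intersection has probability at least $1/2$.

Consider
$$u^t=\ln[x^t]_1-\frac1{n-1}\sum_{j\ge2}\ln[x^t]_j,$$
so that $u^0=0$ and $u^t\ge\ln[x^t]_1$. Subgradients of $\osc$ have first component zero, and their components sum to zero. Hence
$$[\bar g^t]_1-\frac1{n-1}\sum_{j\ge2}[\bar g^t]_j=\frac n{n-1}([x^t]_1-\varepsilon)+b\chi^t\ge[x^t]_1-2\varepsilon+b\chi^t.$$
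On the event above, it follows that
$$\ln[x^t]_1\le C(1+\sqrt Q)-\sum_{s<t}\alpha_s[x^s]_1+2\varepsilon S_t-\frac b{48}\min\{S_t,S_\tau\}.$$
Since $\min\{S_t,S_\tau\}\ge S_tS_\tau/S$, the last subtracted term is at least $4\varepsilon S_t$. So (\ref{held}) holds for $z_t=[x^t]_1$ with $H=C(1+\sqrt Q)$. For large $C_*$, Lemma \ref{avg} gives $\Delta(\widehat x^T)\ge\varepsilon^2/8$ with probability at least $1/2$. \done

One choice of $\tau$ is used repeatedly. For $t\ge1$, let $\tau(t)$ be the number of $s<t$ with $\alpha_s\ge S_t/(2t)$. The other stepsizes before $t$ sum to at most $S_t/2$, so
\begin{equation}\label{tau}
\alpha_{\tau(t)-1}\ge S_t/(2t),\qquad S_{\tau(t)}\ge S_t/2.
\end{equation}

\subsection{Stepsizes chosen for a known horizon}

\begin{thm}\label{lower}
Let Assumption \ref{low} hold. The stepsizes, weights and smoothing parameters may depend on $T$. For the Gaussian oracle, assume also that
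\begin{equation}\label{regular}
\sum_{t<T}\alpha_t^2\le\rho^2\Big(1+\frac{S_T^2}T\Big).
\end{equation}
Then, for all sufficiently large $T$,
$$\mathcal E_T\ge c\,T^{-\theta_n}.$$
\end{thm}

\pf Note that $5/11\le1-\theta_n<1/2$. If $S\le T^{1-\theta_n}$, then $Q\le C$. Lemma \ref{chain} gives
$$\mathcal E_T\ge cT^{-(1-\theta_n)a/(a-1)}=cT^{-\theta_n}.$$

Suppose that $S>T^{1-\theta_n}$. Take $\tau=\tau(T)$ and $\varepsilon=c'\sqrt{S/T}$, with $c'$ a small constant. By (\ref{tau}) and $S/T\le\rho$, the first two conditions in (\ref{conditions}) hold. Moreover,
$$\varepsilon S=c'\sqrt S\cdot\frac S{\sqrt T}\ge c'T^{2/11},\qquad\sqrt Q\le C\Big(1+\frac S{\sqrt T}\Big),\qquad\ln\frac1\varepsilon\le C\ln T.$$
Since $S\to\infty$, the third condition holds for large $T$. Lemma \ref{pump} gives $\mathcal E_T\ge cS/T\ge cT^{-\theta_n}$. \done

\begin{rmk}
Every constant stepsize satisfies (\ref{regular}), as does every sequence with $\sum_t\alpha_t^2\le\rho^2$. The parameters of Theorem \ref{upper} are thus admissible in Theorem \ref{lower}, and the two bounds match without a logarithmic factor. Since $\theta_n\to1/2$, no exponent above $1/2$ is valid in all dimensions for this family of parameters, even with constants depending on $n$.
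\end{rmk}

\subsection{Stepsizes independent of the horizon}

\begin{thm}\label{anytime}
(a) Let Assumption \ref{low} hold for an infinite stepsize sequence that does not depend on $T$. The weights and smoothing parameters may depend on $T$. Then
$$\limsup_{T\to\infty}T^{1/2+\eta}\,\mathcal E_T=\infty\qquad\text{for every }\eta>0.$$

(b) Let Assumptions \ref{fun} and \ref{net} hold. With either oracle, $\alpha_t=(t+1)^{-1/2}$, $\mu_i^t\le\alpha_t$ and uniform weights, $\mathcal E_T\le C\ln T/\sqrt T$ for $T\ge2$.
\end{thm}

\pf (a) It suffices to show that $\mathcal E_T\ge T^{-1/2-o(1)}$ along a subsequence. Let
$$\omega=\limsup_{t\to\infty}\frac{\ln S_t}{\ln t}\in[0,1].$$
By monotonicity, $\alpha_{t-1}\le S_t/t\le t^{\omega-1+o(1)}$.

Suppose first that $\omega\ge1/2$. Then $\sqrt Q\le T^{\omega-1/2+o(1)}$. Choose $T\to\infty$ with $S_T=T^{\omega+o(1)}$. Take $\tau=\tau(T)$ and $\varepsilon=c'\sqrt{S_T/T}$ as before. Since $\varepsilon S_T=T^{(3\omega-1)/2+o(1)}$, (\ref{conditions}) eventually holds. Lemma \ref{pump} gives $\mathcal E_T\ge T^{\omega-1-o(1)}\ge T^{-1/2-o(1)}$.

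Suppose now that $\omega<1/2$, so that $Q$ is bounded. If $S_T\le T^{1/4}$ infinitely often, then Lemma \ref{chain} and $a/(a-1)\le6/5$ give $\mathcal E_T\ge cT^{-3/10}$ infinitely often.

Otherwise $S_t>t^{1/4}$ for all large $t$. Choose $t\to\infty$ with $S_t=t^{\omega+o(1)}$, and let $T$ be the first index with $S_T\ge t$. For large $t$ we have $T>t$ and $S_T\le2t$. Take $\tau=\tau(t)$ and $\varepsilon=c'S_t/t$. By (\ref{tau}),
$$\frac{S_\tau}{S_T}\ge\frac{S_t}{4t},\qquad\frac{\alpha_{\tau-1}S_\tau}{S_T}\ge\frac{S_t^2}{8t^2},\qquad\varepsilon S_T\ge c't^{1/4}.$$
So (\ref{conditions}) holds for small $c'$ and large $t$. Since $t\le S_T\le T^{\omega+o(1)}$, Lemma \ref{pump} gives
$$\mathcal E_T\ge t^{-2(1-\omega)-o(1)}\ge T^{-2\omega(1-\omega)-o(1)}\ge T^{-1/2-o(1)}.$$

(b) For $s<t$, $\alpha_s\le\sqrt{t-s+1}\,\alpha_t$. Hence (\ref{cons}) gives $\E r_t\le C\alpha_t$. Taking expectations in (\ref{step}) with $z=x^\star$ and summing gives $\sum_{t<T}\alpha_t\E\Delta_t\le C\ln T$. Now use $\alpha_t\ge T^{-1/2}$ and $\Delta(\widehat x_l^T)\le\frac1T\sum_{t<T}(\Delta_t+Lr_t)$. \done

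For the stepsize rules used in \cite{yhy}, lower bounds hold at every large horizon.

\begin{cor}\label{power}
Let Assumption \ref{low} hold. For all large $T$, with $c$ depending also on the stepsize rule,
$$\mathcal E_T\ge\begin{cases}
c\,T^{-d}&\text{if }\alpha_t=\alpha_0(t+1)^{-d},\ 0\le d\le\frac12,\\
c\,T^{-2d(1-d)}&\text{if }\alpha_t=\alpha_0(t+1)^{-d},\ \frac12<d<1,\\
c\,(\ln T)^{-a/(a-1)}&\text{if }\alpha_t\le\rho/(t+1).
\end{cases}$$
In each case $\mathcal E_T\ge c/\sqrt T$.
\end{cor}

\pf In the first two cases $S$ has order $T^{1-d}$. In the first, apply Lemma \ref{pump} with $\tau=T$ and $\varepsilon=c'T^{-d/2}$. Here $\varepsilon S$ has order $T^{1-3d/2}$, while $\sqrt Q\le CT^{1/2-d}\sqrt{\ln T}$. In the second, $Q$ is bounded, and Lemma \ref{pump} applies with $\tau=\lceil S\rceil$ and $\varepsilon=c'S^{-d}$. In the third, $Q$ is bounded and $S\le C\ln T$, so Lemma \ref{chain} applies. \done

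\begin{rmk}
The last case contains the stepsizes of order $1/t$ behind the $O(\ln T/T)$ results of \cite{yhy}. There is no contradiction, because those results assume a Lipschitz gradient of the mirror map. The bounds above show that this assumption cannot be dropped. They concern the algorithm and not the function class: for one agent with exact subgradients, Euclidean projection attains $O(1/T)$ on the same instances \cite{nl}. The hard function depends on $T$ and on the stepsizes.
\end{rmk}

\section{Illustrative Example}

For $n=3$, the function of Lemma \ref{chain} is given on $X$ by
\begin{align*}
f(x)={}&\tfrac12([x]_1-\delta^2)^2+\tfrac12([x]_2-\delta^3)^2+\big([x]_1-\delta^2+\delta([x]_2-\delta^3)\big)_+\\
&+\big(\delta([x]_2-\delta^3)-2\delta^2([x]_1-\delta^2)\big)_+.
\end{align*}
Ignoring constant factors, the proof follows three phases.
\begin{enumerate}
\item Until $S_t\approx\delta^{-1}$, the second coordinate stays above $\delta$. This keeps the first hinge active and drives $[x]_1$ down to $e^{-c/\delta}$.
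\item The logarithm of $[x]_1$ then recovers at speed $\delta^2$, which takes until $S_t\approx\delta^{-3}$. Meanwhile the second hinge drives $[x]_2$ down to $e^{-c/\delta^2}$.
\item The logarithm of $[x]_2$ recovers at speed $\delta^3$, so an error $\delta^6$ persists until $S_t\approx\delta^{-5}$.
\end{enumerate}
A divergence of order $\delta=\delta^2\cdot\delta^{-1}=\delta^3\cdot\delta^{-2}$ is passed from each phase to the next. By Lemma \ref{pump}, an error $\delta^6$ also requires an average stepsize $O(\delta^6)$. About $\delta^{-11}$ iterations are therefore needed, which explains $\theta_3=6/11$.

\section{Conclusions and Discussions}

For entropic DRGFMD on the simplex with $n\ge3$, ordinary strong convexity is worth much less than the rate $O(\ln T/T)$. In the setting of Assumption \ref{low}, the best rate at a known horizon is $\Theta(T^{-\theta_n})$, with (\ref{regular}) imposed for the Gaussian oracle. For stepsizes independent of the horizon, the best exponent is $1/2$. Reciprocal weights, or any other non-decreasing weights, do not improve either exponent.

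Several cases remain open. The lower bounds do not cover adaptive, non-monotone or unbounded stepsizes, arbitrary weights, or several agents with independent Gaussian directions. We do not know whether (\ref{regular}) can be removed from Theorem \ref{lower}. The dependence of the constants on $n$ and on the network has not been optimized.

\begin{thebibliography}{99}

\bibitem{no} A. Nedi\'c and A. Ozdaglar, ``Distributed subgradient methods for multi-agent optimization,'' \emph{IEEE Trans. Autom. Control}, vol. 54, 2009.

\bibitem{ny} A. Nemirovski and D. Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.

\bibitem{bt} A. Beck and M. Teboulle, ``Mirror descent and nonlinear projected subgradient methods for convex optimization,'' \emph{Oper. Res. Lett.}, vol. 31, 2003.

\bibitem{yhy} Z. Yu, D. W. C. Ho, and D. Yuan, ``Distributed randomized gradient-free mirror descent algorithm for constrained optimization,'' arXiv:1903.04157, 2019.

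\bibitem{ns} Y. Nesterov and V. Spokoiny, ``Random gradient-free minimization of convex functions,'' \emph{Found. Comput. Math.}, vol. 17, 2017.

\bibitem{nl} A. Nedi\'c and S. Lee, ``On stochastic subgradient mirror-descent algorithm with weighted averaging,'' \emph{SIAM J. Optim.}, vol. 24, 2014.

\bibitem{lu} H. Lu, ``\,`Relative continuity' for non-Lipschitz nonsmooth convex optimization using stochastic (or deterministic) mirror descent,'' \emph{INFORMS J. Optim.}, vol. 1, 2019.

\bibitem{as} M. S. Alkousa and F. S. Stonyakin, ``Lipschitz-free mirror descent methods for relatively strongly convex functions with/without absolute and relative inexactness,'' arXiv:2603.00014, 2026.

\bibitem{az1} W. Azizian, F. Iutzeler, J. Malick, and P. Mertikopoulos, ``The last-iterate convergence rate of optimistic mirror descent in stochastic variational inequalities,'' arXiv:2107.01906, 2021.

\bibitem{az2} W. Azizian, F. Iutzeler, J. Malick, and P. Mertikopoulos, ``The rate of convergence of Bregman proximal methods: Local geometry vs. regularity vs. sharpness,'' arXiv:2211.08043, 2022.

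\bibitem{ao} J. M. Aguirre and D. M. Ostrovskii, ``Entropy-smooth convex optimization cannot be accelerated,'' arXiv:2607.27476, 2026.

\bibitem{vh} S. Vansover-Hager, M. Schliserman, O. Schlisselberg, and T. Koren, ``Mirror descent beyond Euclidean stability: An exponential separation in initialization sensitivity,'' arXiv:2606.11431, 2026.

\bibitem{jn} A. Juditsky and Y. Nesterov, ``Deterministic and stochastic primal-dual subgradient algorithms for uniformly convex minimization,'' \emph{Stochastic Systems}, vol. 4, 2014.

\bibitem{op} F. Orabona and D. P\'al, ``Scale-free online learning,'' arXiv:1601.01974, 2016.

\bibitem{cai} Y. Cai, G. Farina, J. Grand-Cl\'ement, C. Kroer, C.-W. Lee, H. Luo, and W. Zheng, ``Fast last-iterate convergence of learning in games requires forgetful algorithms,'' in \emph{Proc. NeurIPS}, 2024.

\bibitem{li} G. Li, Y. Wei, Y. Chi, and Y. Chen, ``Softmax policy gradient methods can take exponential time to converge,'' \emph{Math. Program.}, vol. 201, 2023.

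\bibitem{rss} A. Rakhlin, O. Shamir, and K. Sridharan, ``Making gradient descent optimal for strongly convex stochastic optimization,'' in \emph{Proc. ICML}, 2012.

\bibitem{hh} P. Hall and C. C. Heyde, \emph{Martingale Limit Theory and Its Application}. Academic Press, 1980.

\bibitem{bertou} B. Bercu and A. Touati, ``Exponential inequalities for self-normalized martingales with applications,'' \emph{Ann. Appl. Probab.}, vol. 18, 2008.

\end{thebibliography}
\end{document}
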